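# Sharp Diffusion-Time Thresholds for Network Dependence Testing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dependence between a network and its nodal attributes can be tested by embedding the nodes with a diffusion map and computing a distance correlation. We ask which dependencies this test still detects when the embedding dimension is overestimated, up to keeping every eigenvector. A dependence has order $k$ if polynomials of degree $k$ in the population diffusion coordinates are needed to expose it. For exchangeable graphs with $n$ nodes and degrees of order $d$, we prove that $t=o(\log n)$ diffusion steps detect order $k$ once $d^t$ passes $n^{1-1/k}$, up to a constant factor in $d$. This threshold is sharp in degree-corrected models: below it, the p-value of the untruncated test is asymptotically uniform. Consequently, when $d\gg\log^4 n$, the test is consistent against all orders for every diverging dimension if and only if $(1-o(1))\log n/\log d\le t=o(\log n)$. The default $t=3$ has this property exactly when $d\ge n^{1/3-o(1)}$.

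*Keywords:* diffusion distance, distance correlation, embedding dimension, exchangeable graph, permutation test

## 1 Introduction

Many tests of association between a network and its nodal attributes begin by embedding the nodes in a Euclidean space. The dimension $q$ of that space is rarely known, and every unnecessary coordinate adds noise.

Lee, Shen and Vogelstein (2017) proposed to embed by a diffusion map, which damps each coordinate by the $t$-th power of its eigenvalue, and then to run a permutation test with a distance-based correlation. They observed that at $t=3$ the distances are insensitive to $q$, and they left a proof of this robustness open. Large dimensions do occur: in their illustration, the recommended rule keeps 84 of 100 eigenvectors. Their consistency theorem treats $t$ and $q$ as fixed, and it does not distinguish one diffusion time from another.

In this paper we ask how long the diffusion must run before the choice of $q$ stops mattering, and which dependencies are lost if it stops earlier. The answer is a sequence of thresholds. Linear dependence is detected after one step, quadratic dependence needs $d^t$ of about $n^{1/2}$, and dependence of order $k$ needs about $n^{1-1/k}$. If the diffusion runs for a time proportional to $\log n$, even linear dependence can be lost. Together these results give a necessary and sufficient condition for robustness.

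Other guarantees for embedding-based tests assume an injective embedding or a random dot product graph (Lee et al., 2019), a correctly selected dimension (Fuchs-Kreiß and Levin, 2025), or a dimension tuned to the spectral decay (Wen and Szabó, 2026). Taing and Levin (2026) study the effect of a misspecified dimension on estimation. Maggioni and Murphy (2019) give time windows in which diffusion distances separate clusters, and Barot et al. (2021) relate walk length to sparsity for community recovery by DeepWalk. Neither work concerns the power of a test.

For independent high-dimensional observations, distance correlation is known to be linear to first order (Zhu et al., 2020) while retaining some nonlinear power (Gao et al., 2021). The closest precedent for our thresholds is the moment hierarchy of Yan and Zhang (2023) for kernel two-sample tests. These results do not apply to a diffusion map, whose $n$ points are all functions of the same random matrix.

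Section 2 recalls the test. Section 3 defines the order of a dependence and states the results, Section 4 applies them to specific models, and Section 5 concludes. The proofs are in Appendix A.

## 2 Preliminaries

### 2.1 Diffusion Maps

Let $\mathbf A$ be the adjacency matrix of a simple graph on $n$ nodes with degrees $d_i>0$. Put $\boldsymbol\Delta=\operatorname{diag}(d_i)$, $\mathbf P=\boldsymbol\Delta^{-1}\mathbf A$ and $\pi_i=d_i/\sum_jd_j$. Order the eigenvalues of $\mathbf P$ so that $|\lambda_1|\ge|\lambda_2|\ge\cdots$. Following Coifman and Lafon (2006), take right eigenvectors $\psi_j$ that are orthonormal for $\|v\|_\pi^2=\sum_i\pi_iv_i^2$. For an integer $t\ge1$, the diffusion map and its distance matrix are
$$
\mathbf u_i=\big(\lambda_1^t\psi_1(i),\dots,\lambda_q^t\psi_q(i)\big),\qquad \mathbf C_{ij}=\|\mathbf u_i-\mathbf u_j\|.
$$
At $q=n$ this is the exact diffusion distance, which requires no eigendecomposition:
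$$
\mathbf C_{ij}^2=\Big(\sum_md_m\Big)(\mathbf Q_{ii}+\mathbf Q_{jj}-2\mathbf Q_{ij}),\qquad \mathbf Q=\mathbf P^{2t}\boldsymbol\Delta^{-1}.\tag{1}
$$

### 2.2 Distance-Based Correlations

For attributes $x_i\in\mathbb R^{q_x}$, let $\mathbf D_{ij}=\|x_i-x_j\|$. A tilde denotes double centering of a matrix. The distance covariance (Székely et al., 2007) is
$$
\texttt{dCov}(\mathbf C,\mathbf D)=n^{-2}\operatorname{tr}(\tilde{\mathbf C}\tilde{\mathbf D}).
$$
Let $\mathbf D_\sigma$ be the distance matrix of the attributes permuted by $\sigma$. The p-value $p(t,q)$ is the fraction of all permutations for which $\texttt{dCov}(\mathbf C,\mathbf D_\sigma)\ge\texttt{dCov}(\mathbf C,\mathbf D)$. It is unchanged by rescaling $\mathbf C$ or by normalizing `dCov` to `dCorr`. We call the test *consistent* if $p(t,q)\to0$ in probability.

## 3 Thresholds for the Diffusion Time

### 3.1 The Order of a Dependence

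We work under two conditions.

**(C1)** The pairs $(\xi_i,x_i)$ are i.i.d. copies of $(\xi,x)$. Given these pairs, the entries $\mathbf A_{ij}$, $i<j$, are independent Bernoulli variables with means $\rho W(\xi_i,\xi_j)$. Here $W$ is a fixed symmetric measurable function with values in $[0,1]$, and $\rho=\rho_n\le1$. For an independent copy $\xi'$, the function $\bar W(\xi)=E[W(\xi,\xi')\mid\xi]$ is bounded away from zero. The degree scale $d=n\rho$ satisfies $d/\log n\to\infty$.

**(C2)** $E\|x\|^2<\infty$.

No rank, smoothness, positive definiteness or eigengap condition is placed on $W$. The population counterpart of $\mathbf P$ is
$$
\mathcal Pf(\xi)=E[W(\xi,\xi')f(\xi')\mid\xi]/\bar W(\xi).
$$

**Definition 1.** The *order* of $x$ is the least $k\ge1$ such that
$$
\operatorname{Cov}\big(g(x),\ \mathcal Pf_1(\xi)\cdots\mathcal Pf_k(\xi)\big)\ne0
$$
for some bounded measurable $g,f_1,\dots,f_k$. If there is no such $k$, the order is infinite.

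The variables $\mathcal Pf(\xi)$ carry the same information as the population diffusion map, that is, the eigenfunctions of $\mathcal P$ with nonzero eigenvalue. They are bounded, so their moments determine their joint law. Hence the order is finite exactly when $x$ and the population diffusion map are dependent.

### 3.2 Theoretical Properties

The first theorem bounds the p-value for all parameter choices at once, so it also covers choices made from the data.

**Theorem 1.** *Assume (C1) and (C2), and let $x$ have order $k<\infty$. There is a constant $K$ such that, with probability tending to one,*
$$
p(t,q)\le\frac{K^t}{n}\Big(1+\frac q{d^t}\Big)^k\qquad\text{for all }t\ge1\text{ and }K\le q\le n.\tag{2}
$$

In particular, if $t=o(\log n)$ and $(d/K)^t\gg n^{1-1/k}$, the test is consistent however large $q$ is. The matching lower bound holds throughout the following degree-corrected class.

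**(C3)** $\xi=(c,z)$ and $W(\xi,\xi')=cc'W_0(z,z')$, where $W_0$ is bounded and $E[W_0(z,z')\mid z]=1$. The degree parameter $c$ is nonconstant, lies in a compact subset of $(0,\infty)$, and is independent of $(z,x)$. The attribute $x$ is bounded and nonconstant, and $d/\log^4n\to\infty$.

**Theorem 2.** *Assume (C1) and (C3), and let $x$ have order at least $k$, where $2\le k<\infty$. There is a constant $K$ such that, for every sequence $t=t_n$ with*
$$
(Kd)^t=o(n^{1-1/k}),\tag{3}
$$
*the p-value $p(t,n)$ converges in distribution to the uniform law on $[0,1]$.*

Under (3) the power at level $\alpha$ therefore tends to $\alpha$. For every model of finite order $k\ge 2$ satisfying (C3), the two theorems locate the critical degree at $n^{(1-1/k)/t}$, up to a constant factor.

The diffusion can also run too long.

**Theorem 3.** *For every $a>0$ there is a four-block stochastic block model, with a binary attribute of order one, that has the following property. If $d/\log n\to\infty$, $t_n\ge a\log n$ and $2\le q_n\le n$, then $p(t_n,q_n)$ converges in distribution to the uniform law.*

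Combining the three theorems characterizes robustness to the dimension.

**Corollary 1.** *Fix sequences $d$ and $t$ with $d/\log^4n\to\infty$. The following are equivalent.*

1. *For every model of finite order satisfying (C1) and (C2), the test is consistent for every choice of $q$ that tends to infinity in probability.*
2. *For every such model, the test with $q=n$ is consistent.*
3. *$\liminf\, t\log d/\log n\ge1$ and $t=o(\log n)$.*

**Corollary 2.**

1. *Let $\bar d$ be the observed mean degree and $\hat t=\lceil\log n/\log(2+\bar d)\rceil$. Under (C1) and (C2), every attribute of finite order has $p(\hat t,n)\le n^{-1+o(1)}$ with probability tending to one.*
2. *All the results above also hold for the permutation test based on the unbiased distance covariance of Székely and Rizzo (2014), the numerator of* `mCorr`.

### 3.3 Discussions

For small $t$, the critical degrees of the untruncated test are as follows. Order one is detected whenever (C1) and (C2) hold.

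| | order 2 | order 3 | all finite orders |
|---|---|---|---|
| $t=1$ | $n^{1/2}$ | $n^{2/3}$ | $n^{1-o(1)}$ |
| $t=2$ | $n^{1/4}$ | $n^{1/3}$ | $n^{1/2-o(1)}$ |
| $t=3$ | $n^{1/6}$ | $n^{2/9}$ | $n^{1/3-o(1)}$ |

The failure in Theorem 2 is caused entirely by the surplus coordinates. By (2), the same test at the same $t$ is consistent when $q$ is a large constant.

The exponent has an informal explanation. About $n$ noise eigenvalues have size $d^{-1/2}$, and together they add about $n/d^t$ to each squared distance. When the square root is expanded, its term of degree $k$ in the signal has relative size $(d^t/n)^k$. This must exceed the permutation fluctuation, which has relative size $1/n$.

The first-order behavior of the distances does not reveal the threshold. Under (C3), Lemmas 6 and 7(a) show that $\mathbf C_{ij}^2$ is asymptotically proportional to $1/d_i+1/d_j$, uniformly in $i\ne j$, whenever $d^t\le n^{1-\varepsilon}$. Von Luxburg et al. (2010) found the same degeneracy for the commute distance. Yet the test detects order $k$ in part of this range, so the distance matrix can lose all visible block structure while the test keeps full power.

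Theorem 2 thus requires cancellation in terms far smaller than the error of that approximation. We obtain it by approximating each distance by a polynomial in the edges. Only monomials with many cycles correlate with an attribute of high order. Their total weight is bounded by evaluating the polynomial on a smaller and denser random graph.

## 4 Examples

### 4.1 Stochastic Block Model

If the block probability matrix is invertible, every function of the block label has the form $\mathcal Pf$. Every attribute that depends on the label then has order one. This covers the three-block model in Equation 8 of Lee et al. (2017), whose matrix has determinant $0.064$. There Theorem 1 gives consistency at every fixed $t$, uniformly over $K\le q\le n$, in agreement with the robustness they observed.

### 4.2 Degree-Corrected Stochastic Block Model

Let $c$ be uniform on $\{1/4,1/2\}$, let $z$ be uniform on $\{-1,0,1\}$, and put $W_0=1+zz'/2$. One may read $z$ as a political leaning. The attribute $x=z$ has order one, while $x=z^2$, the indicator of being partisan, has order two. With $t=3$, $q=n$ and $\log^4n\ll d\ll n^{1/6}$, the test detects the first attribute with power tending to one. Its power against the second tends to $\alpha$.

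### 4.3 Random Dot Product Graph

Keep the same $c$, let $z$ be a uniform angle, and use the latent positions $c(1,\cos z,\sin z)$. Then $W_0=1+\cos(z-z')$, and the functions $\mathcal Pf$ are the trigonometric polynomials of degree at most one. Every function of $x=\cos kz$ has only frequencies divisible by $k$, while $x$ is correlated with $\cos^kz$. Hence $x$ has order exactly $k$, and every threshold occurs in a single graph model of rank three.

## 5 Conclusion

The diffusion time determines how nonlinear a dependence can be and still survive an overestimated dimension. About $\log n/\log d$ steps are necessary and sufficient to make dimension selection unnecessary for consistency.

The results concern global distance correlations, and we make no claim about multiscale generalized correlation. Theorem 2 is proved for the exact diffusion distance (1). We have not shown that (2) is sharp for intermediate $q$, or for models with a constant degree parameter.

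## References

Abbe, E., Fan, J., Wang, K., and Zhong, Y. (2020). Entrywise eigenvector analysis of random matrices with low expected rank. *Annals of Statistics*, 48:1452–1474.

Barot, A., Bhamidi, S., and Dhara, S. (2021). Community detection using low-dimensional network embedding algorithms. arXiv:2111.05267.

Coifman, R. R. and Lafon, S. (2006). Diffusion maps. *Applied and Computational Harmonic Analysis*, 21:5–30.

Fuchs-Kreiß, A. and Levin, K. (2025). Testing for correlation between network structure and high-dimensional node covariates. arXiv:2509.03772.

Füredi, Z. and Komlós, J. (1981). The eigenvalues of random symmetric matrices. *Combinatorica*, 1:233–241.

Gao, L., Fan, Y., Lv, J., and Shao, Q.-M. (2021). Asymptotic distributions of high-dimensional distance correlation inference. *Annals of Statistics*, 49:1999–2020.

Hoeffding, W. (1952). The large-sample power of tests based on permutations of observations. *Annals of Mathematical Statistics*, 23:169–192.

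Huo, X. and Székely, G. J. (2016). Fast computing for distance covariance. *Technometrics*, 58:435–447.

Janson, S., Oleszkiewicz, K., and Ruciński, A. (2004). Upper tails for subgraph counts in random graphs. *Israel Journal of Mathematics*, 142:61–92.

Lee, Y., Shen, C., and Vogelstein, J. T. (2017). Network dependence testing via diffusion maps and distance-based correlations. arXiv:1703.10136.

Lee, Y., Shen, C., Priebe, C. E., and Vogelstein, J. T. (2019). Network dependence testing via diffusion maps and distance-based correlations. *Biometrika*, 106:857–873.

Lei, J. and Rinaldo, A. (2015). Consistency of spectral clustering in stochastic block models. *Annals of Statistics*, 43:215–237.

Maggioni, M. and Murphy, J. M. (2019). Learning by unsupervised nonlinear diffusion. *Journal of Machine Learning Research*, 20.

Schoenberg, I. J. (1938). Metric spaces and positive definite functions. *Transactions of the American Mathematical Society*, 44:522–536.

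Székely, G. J. and Rizzo, M. L. (2014). Partial distance correlation with methods for dissimilarities. *Annals of Statistics*, 42:2382–2412.

Székely, G. J., Rizzo, M. L., and Bakirov, N. K. (2007). Measuring and testing dependence by correlation of distances. *Annals of Statistics*, 35:2769–2794.

Taing, R. and Levin, K. (2026). On the effect of misspecifying the embedding dimension in low-rank network models. arXiv:2601.06014.

von Luxburg, U., Radl, A., and Hein, M. (2010). Hitting and commute times in large graphs are often misleading. arXiv:1003.1266.

Wen, X. and Szabó, Z. (2026). Joint independence testing for latent position random graphs. arXiv:2610.34544.

Yan, J. and Zhang, X. (2023). Kernel two-sample tests in high dimensions: interplay between moment discrepancy and dimension-and-sample orders. *Biometrika*, 110:411–430.

Zhu, C., Zhang, X., Yao, S., and Shao, X. (2020). Distance-based and RKHS-based dependence metrics in high dimension. *Annals of Statistics*, 48:3366–3394.

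## A Proofs

Throughout, $n$ is large and "whp" means with probability tending to one. The constant $K$ depends only on the model and on $k$, and may change from line to line.

We use two classical identities. Let $\nu$ be the suitably normalized measure with density proportional to $\|\omega\|^{-1-q_x}$. Then $\|x\|=\int(1-\cos\langle\omega,x\rangle)\,\nu(d\omega)$ (Székely et al., 2007, Lemma 1). Hence, for $F\in\mathbb R^n$ with mean $\bar F$,
$$
-F^\top\tilde{\mathbf D}F=\int\Big|\sum_j(F_j-\bar F)e^{\mathrm i\langle\omega,x_j\rangle}\Big|^2\nu(d\omega).\tag{4}
$$
Next, as in Schoenberg (1938), for a measure $\mu$ with density proportional to $s^{-3/2}$,
$$
\sqrt a=\int_0^\infty(1-e^{-sa})\,\mu(ds),\qquad a\ge0.\tag{5}
$$
Both $-\tilde{\mathbf C}$ and $-\tilde{\mathbf D}$ are positive semidefinite, so $\texttt{dCov}(\mathbf C,\mathbf D_\sigma)\ge0$ for every $\sigma$.

### A.1 Proof of Theorem 1

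Let $\bar{\mathbf A}_{ij}=\rho W(\xi_i,\xi_j)$, and put
$$
\Theta=\sum_{j\le q}\lambda_j^{2t}=\sum_i\pi_i\|\mathbf u_i\|^2.
$$
For $\kappa\in(0,1)$, let $V_\kappa$ be the span of the $\psi_j$ with $|\lambda_j|>\kappa$. We first prove two lemmas.

**Lemma 1.** *Fix $\kappa$. The following hold whp, with $K$ independent of $\kappa$.*

*(a) $d/K\le d_i\le Kd$ for all $i$, and $\|\mathbf A-\bar{\mathbf A}\|\le K\sqrt d$.*

*(b) $\Theta\le K^t(1+q/d^t)$ for all $t$ and $q$.*

*(c) At most $K/\kappa^2$ eigenvalues of $\mathbf P$ exceed $\kappa/2$ in modulus. The same holds after deleting any one node.*

*Proof.* The degree bounds follow from Chernoff's inequality. Theorem 5.2 of Lei and Rinaldo (2015) states that if the edges are independent with probabilities at most $d/n$ and $d\ge\log n$, then $\|\mathbf A-E\mathbf A\|\le K\sqrt d$ with probability at least $1-1/n$. Apply it given the $\xi_i$. The diagonal of $\bar{\mathbf A}$ contributes at most one, which proves (a).

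The $|\lambda_j|$ are the singular values of $\boldsymbol\Delta^{-1/2}\mathbf A\boldsymbol\Delta^{-1/2}$, and $\|\bar{\mathbf A}\|_F\le d$. By Weyl's inequality, $|\lambda_j|\le a_j+K/\sqrt d$ with $\sum_ja_j^2\le K$. Since also $|\lambda_j|\le1$, we get $\lambda_j^{2t}\le4a_j^2+(4K^2/d)^t$. These bounds give (b) and the first part of (c). Deleting a node passes to principal submatrices and lowers each degree by at most one, so the same argument applies. ∎

The next proof uses the leave-one-out method; see Abbe et al. (2020).

**Lemma 2.** *There is a constant $K_0$ such that, for each fixed $\kappa$, whp $\|\mathbf Pv\|_\infty\le K_0\|v\|_\pi$ for all $v\in V_\kappa$.*

*Proof.* Write $K_\kappa$ for constants that may depend on $\kappa$. For a node $i$, let $\mathbf A'$ and $\boldsymbol\Delta'$ be the adjacency and degree matrices after deleting $i$. Let $V'$ be the span of the eigenvectors of $\boldsymbol\Delta'^{-1}\mathbf A'$ whose eigenvalues exceed $\kappa/2$ in modulus.

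Given the $\xi_j$, the space $V'$ is independent of row $i$ of $\mathbf A$. By Auerbach's lemma, $V'$ has a basis of vectors of sup norm one in which every $v\in V'$ has coefficients at most $\|v\|_\infty$ in modulus. Apply Bernstein's inequality to each basis vector and use Lemma 1(c). Whp, for all $i$ and all $v\in V'$,
$$
\Big|\sum_{j\ne i}(\mathbf A_{ij}-\bar{\mathbf A}_{ij})v_j\Big|\le K_\kappa\sqrt{d\log n}\,\|v\|_\infty.\tag{6}
$$

Now let $\mathbf P\psi=\lambda\psi$ with $|\lambda|>\kappa$ and $\|\psi\|_\pi=1$, and put $L=\|\psi\|_\infty$. Let $\psi'$ be $\psi$ with coordinate $i$ removed. Then
$$
\big((\mathbf A'-\lambda\boldsymbol\Delta')\psi'\big)_j=\mathbf A_{ij}\big(\lambda\psi(j)-\psi(i)\big),
$$
and this vector has Euclidean norm at most $2L\sqrt{d_i}$.

Write $\psi'=v+e$, where $v\in V'$ and $e$ is $\boldsymbol\Delta'$-orthogonal to $V'$. The eigenvalues belonging to $e$ differ from $\lambda$ by at least $\kappa/2$, so $\|e\|\le K_\kappa L/\sqrt d$. In particular $\|v\|_\infty\le2L$. Each row of $\mathbf A-\bar{\mathbf A}$ has norm at most $K\sqrt d$. Using Cauchy–Schwarz for $e$ and (6) for $v$, we obtain
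$$
\|\boldsymbol\Delta^{-1}(\mathbf A-\bar{\mathbf A})\psi\|_\infty\le K_\kappa L\sqrt{\log n/d}=o(L).\tag{7}
$$

Every vector $f$ satisfies $\|\boldsymbol\Delta^{-1}\bar{\mathbf A}f\|_\infty\le K\|f\|_\pi$. Therefore $\kappa L\le K+o(L)$, so $L$ is bounded and (7) is $o(1)$. Since $\dim V_\kappa$ is bounded, $\|\mathbf Pv\|_\infty\le(K+o(1))\|v\|_\pi$ on $V_\kappa$, with $K$ independent of $\kappa$. ∎

*Proof of Theorem 1.* By polarization, there is an $f$ with $|f|\le1$ such that $h=\mathcal Pf$ satisfies $\operatorname{Cov}(g(x),h(\xi)^k)\ne0$ for some bounded $g$. The continuous function $\omega\mapsto\operatorname{Cov}(h(\xi)^k,e^{\mathrm i\langle\omega,x\rangle})$ is then nonzero on some closed ball $O$ that avoids the origin. Define a seminorm on $\mathbb R^n$ by
$$
[F]^2=\int_O\Big|\frac1n\sum_j(F_j-\bar F)e^{\mathrm i\langle\omega,x_j\rangle}\Big|^2\nu(d\omega).
$$
It satisfies $[F]\le Kn^{-1}\sum_j|F_j|$. By the law of large numbers, $[(h(\xi_j)^k)_j]$ converges in probability to some $\delta>0$.

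Regard $f$ as the vector $(f(\xi_i))_i$. Bernstein's inequality gives $\max_i|(\mathbf Pf)_i-h(\xi_i)|\to0$ in probability. Let $f_\kappa$ be the $\pi$-orthogonal projection of $f$ onto $V_\kappa$, and put $y=\mathbf Pf_\kappa$. Then $\|y-\mathbf Pf\|_\pi\le\kappa$, and $\|y\|_\infty\le K_0$ by Lemma 2. If $q\ge\dim V_\kappa$, then $y_i=\langle\beta,\mathbf u_i\rangle$, where
$$
\beta_j=\lambda_j^{1-t}\langle f,\psi_j\rangle_\pi\ \text{ if }|\lambda_j|>\kappa,\qquad \beta_j=0\ \text{ otherwise}.
$$
Note that $\|\beta\|\le\kappa^{-t}$.

Put $F_s(i)=y_i^ke^{-s\|\mathbf u_i\|^2}$. As $\pi_i\ge1/(Kn)$,
$$
\frac1n\sum_i|F_s(i)-h(\xi_i)^k|\le K(\kappa+s\Theta)+o_P(1).
$$
Here $K$ does not depend on $\kappa$, and the last term does not depend on $s$, $t$ or $q$. We can therefore fix $\kappa$ so that, whp, $[F_s]\ge\delta/2$ for all $t$, all $q\ge K/\kappa^2$ and all $s\le\kappa/\Theta$.

Let $\mathbf G_s$ be the matrix with entries
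$$
e^{-s\|\mathbf u_i-\mathbf u_j\|^2}=e^{-s\|\mathbf u_i\|^2}e^{-s\|\mathbf u_j\|^2}\sum_{m\ge0}\frac{(2s)^m}{m!}\langle\mathbf u_i^{\otimes m},\mathbf u_j^{\otimes m}\rangle.
$$
Keep only the term $m=k$ and project onto $\beta^{\otimes k}$. This shows that, in the semidefinite order,
$$
\mathbf G_s\succeq\frac{(2s)^k\kappa^{2kt}}{k!}F_sF_s^\top.
$$
By (5) and (4),
$$
\texttt{dCov}(\mathbf C,\mathbf D)=-\frac1{n^2}\int\operatorname{tr}(\mathbf G_s\tilde{\mathbf D})\,\mu(ds)\ge\frac{\delta^2\kappa^{2kt}}{4\,k!}\int_0^{\kappa/\Theta}(2s)^k\mu(ds)\ge K^{-t}\Theta^{1/2-k}.\tag{8}
$$

On the other hand, $|\operatorname{tr}\tilde{\mathbf C}|\le2\sum_i\|\mathbf u_i\|\le Kn\Theta^{1/2}$, and $|\operatorname{tr}\tilde{\mathbf D}|\le Kn$ whp. Averaging over permutations gives
$$
E_\sigma\,\texttt{dCov}(\mathbf C,\mathbf D_\sigma)=\frac{\operatorname{tr}\tilde{\mathbf C}\,\operatorname{tr}\tilde{\mathbf D}}{n^2(n-1)}\le\frac{K\Theta^{1/2}}n.\tag{9}
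$$
Markov's inequality yields $p(t,q)\le K^t\Theta^k/n$, and Lemma 1(b) completes the proof. ∎

### A.2 A Criterion for a Uniform P-value

Theorems 2 and 3 both rely on the next lemma. Its last step follows Hoeffding (1952).

**Lemma 3.** *Let the $c_i$ be i.i.d. and independent of the $x_i$, which are i.i.d., bounded and nonconstant. Let*
$$
b(c,c')=a(c)+a(c')-\langle\phi(c),\phi(c')\rangle,
$$
*where $a$ is bounded and $\phi(c)$ is a bounded, nonconstant random element of a separable Hilbert space. Suppose a positive multiple $\mathbf B$ of $\mathbf C$ satisfies $\mathbf B_{ij}=b(c_i,c_j)+\mathbf R_{ij}$ for $i\ne j$, and set $\mathbf R_{ii}=0$. If $\max_{ij}|\mathbf R_{ij}|$ and $n^{-1}\operatorname{tr}(\mathbf R\tilde{\mathbf D})$ tend to zero in probability, then the p-value is asymptotically uniform.*

*Proof.* Let $\gamma(x)=e^{\mathrm i\langle\cdot,x\rangle}-1$, viewed in the real Hilbert space $L^2(\nu)$. Let $\tilde\gamma_i$ be $\gamma(x_i)$ minus its sample mean, so that $\tilde{\mathbf D}_{ij}=-\langle\tilde\gamma_i,\tilde\gamma_j\rangle$. Then
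$$
n\,\texttt{dCov}(\mathbf B,\mathbf D_\sigma)=\|Z_\sigma\|^2-\frac1n\sum_ib(c_i,c_i)\tilde{\mathbf D}_{\sigma(i)\sigma(i)}+\frac1n\operatorname{tr}(\mathbf R\tilde{\mathbf D}_\sigma),
$$
where $Z_\sigma=n^{-1/2}\sum_i(\phi(c_i)-E\phi(c))\otimes\tilde\gamma_{\sigma(i)}$.

Let $\sigma$ be either the identity or uniformly random. The middle term tends in probability to the same constant in both cases. The last term tends to zero for the identity, by assumption.

For uniform $\sigma$, recall that $\tilde{\mathbf D}$ has bounded entries and zero row sums. Hence, for $i\ne j$ and $i'\ne j'$, the mean $E_\sigma[\tilde{\mathbf D}_{\sigma(i)\sigma(j)}\tilde{\mathbf D}_{\sigma(i')\sigma(j')}]$ is $O(1)$, $O(n^{-1})$ or $O(n^{-2})$ when the two pairs share two, one or no indices, respectively. So $E_\sigma[\operatorname{tr}(\mathbf R\tilde{\mathbf D}_\sigma)^2]\le Kn^2\max|\mathbf R_{ij}|^2$, and the last term again tends to zero.

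Let $\sigma_0$ be the identity and let $\sigma_1,\dots,\sigma_m$ be independent and uniform. Given the attributes and the permutations, the $Z_{\sigma_l}$ are normalized sums of independent, bounded, centered vectors. Their covariances converge in probability to $\operatorname{Cov}\phi(c)\otimes\operatorname{Cov}\gamma(x)\ne0$, with converging traces, and their cross-covariances converge to zero.

Lindeberg's theorem applies to each finite-dimensional projection, and convergence of the traces controls the remaining coordinates. Thus the $\|Z_{\sigma_l}\|^2$ converge jointly to independent copies of the squared norm of a nonzero Gaussian vector. That law is continuous. Now $E[p^m]$ is the probability that all $m$ permuted statistics are at least the observed one, so it tends to $1/(m+1)$. These are the moments of the uniform law. ∎

### A.3 Proof of Theorem 2

After rescaling $c$ and $\rho$ by constants, we may assume $1\le c\le\Lambda$ and $W_0\le\Lambda$, where $\Lambda\ge2$. We condition on $c_1,\dots,c_n$ until Lemma 3 is applied at the end. All bounds are uniform in their values. By (3), $t\le\log n/\log d=o(\log n)$ and $\rho\to0$.

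**A comparison graph.** Fix a set $S$ of at most four nodes, called roots. A graph $\Gamma$ is *rooted* if each of its components meets $S$. Write $e(\Gamma)$ for its number of edges, $v(\Gamma)$ for its number of non-root nodes, and $\mathbf A^\Gamma=\prod_{uv\in\Gamma}\mathbf A_{uv}$. A polynomial in the entries of $\mathbf A$ is rooted if the graph of each monomial is rooted. A *majorant* $F^+$ of a rooted polynomial $F$ is a rooted polynomial whose coefficients are at least the absolute values of those of $F$.

For $\Lambda\le r\le1/(\Lambda^2\rho)$, let $E_r$ denote expectation for the following graph. Keep the roots, and keep every other node independently with probability $1/r$. Join kept nodes $u,v$ independently with probability $r\rho c_uc_v$, and leave the other nodes isolated. Then
$$
E_r\mathbf A^\Gamma=r^{e(\Gamma)-v(\Gamma)}\prod_{uv\in\Gamma}\rho c_uc_v.\tag{10}
$$

**Lemma 4.** *Let $|g_i|\le1$ for $i\in S$, and suppose $Eg_i(x)=0$ for all $i$ in a subset $T\subseteq S$. Every rooted polynomial $F$ satisfies*
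$$
\Big|E\Big[F\prod_{i\in S}g_i(x_i)\Big]\Big|\le(\Lambda/r)^{k|T|/2}\,E_rF^+.
$$

*Proof.* By (10), it suffices to prove two claims about
$$
I=E\Big[\prod_{i\in S}g_i(x_i)\prod_{uv\in\Gamma}W_0(z_u,z_v)\Big]
$$
for rooted $\Gamma$. The first is that $|I|\le\Lambda^{e(\Gamma)-v(\Gamma)}$. The second is that $I=0$ unless $e(\Gamma)-v(\Gamma)\ge k|T|/2$.

For the first, choose a spanning forest with exactly one root in each tree. It has $v(\Gamma)$ edges. Bound each $|g_i|$ by one and each edge factor outside the forest by $\Lambda$. The forest then integrates to one, starting from its leaves.

For the second, repeatedly integrate out non-root leaves. This changes neither $I$ nor $e(\Gamma)-v(\Gamma)$, and afterwards every non-root node has degree at least two. If $f$ depends only on $z$, then $\mathcal Pf=E[W_0(z,z')f(z')\mid z]$. Since $x$ has order at least $k$, for $i\in T$ and $m<k$ the function
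$$
(z_1,\dots,z_m)\mapsto E\big[g_i(x)W_0(z,z_1)\cdots W_0(z,z_m)\big]
$$
is orthogonal to all bounded product functions. It therefore vanishes almost everywhere. Integrating first over $(z_i,x_i)$ shows that $I=0$ if some $i\in T$ has degree below $k$. Otherwise, summing degrees gives $2e(\Gamma)\ge2v(\Gamma)+k|T|$. ∎

**Counting walks.** Walks $w=(w_0,\dots,w_{2t})$ are taken in the complete graph. Let $\mathbf A^w$ be the product of the entries of $\mathbf A$ along $w$. Let $\chi_w\le1$ be the product of $(c_uc_v)^{-1/2}$ over its steps $uv$. With $\mathrm{Cat}_t$ the Catalan number, put
$$
N_{ij}=\frac1{\mathrm{Cat}_t\,d^t}\sum_{w:\,i\to j}\chi_w\mathbf A^w.
$$
The next proof combines the walk counting of Füredi and Komlós (1981) with the method of Janson et al. (2004) for bounding a moment one factor at a time.

**Lemma 5.** *There is a constant $K_1\ge\Lambda^2$ such that, for $i,j\in S$ and every positive integer $m$ with $t^{5/2}m\le d/8$,*
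$$
(E_rN_{ij}^m)^{1/m}\le\mathbf 1\{i=j\}+K_1\frac{t^{5/2}m}d+K_1^t\,\frac{mrd^t}n.
$$

*Proof.* Let $\Gamma$ be a union of at most $m-1$ walks from $i$ to $j$, and put $h=2tm$. By induction, it suffices to bound $E_r[\mathbf A^\Gamma N_{ij}]/E_r\mathbf A^\Gamma$ by the right side.

Build a further walk $w$ step by step. Call a node *fresh* if it lies outside $S$, outside $\Gamma$ and outside the part of $w$ already built. At most $h+4\le d$ nodes are not fresh. By (10), a step $uv$ multiplies the expectation by

- $\rho c_uc_v$, if $v$ is fresh;
- $1$, if the edge is already present;
- $r\rho c_uc_v\le1$ otherwise, in which case we call the step *closing*.

The factors of all possible next steps sum to at most $(\Lambda^2+1)d$. Those of the closing steps sum to at most $(h+4)\Lambda^2r\rho$. So the walks with a closing step contribute at most
$$
2t(h+4)\Lambda^2r\rho\,\big((\Lambda^2+1)d\big)^{2t-1}\le K^tmrd^{2t}/n.
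$$

In a walk with no closing step, the new edges form trees, each attached to $S\cup\Gamma$ at a single node. Each step goes up a tree, down a tree, or along $\Gamma$. If $2f$ steps go along $\Gamma$, then $t-f$ go up and $t-f$ go down.

If $f=0$, then $i=j$ and there are $\mathrm{Cat}_t$ patterns of up and down steps. For each $f\ge1$ there are at most $4^t$ patterns. Indeed, if the steps along $\Gamma$ are recorded as up steps, they can be recovered as the unmatched ones. These steps form a walk of length $2f$ from $i$ to $j$ in $\Gamma$. There are at most $(2h)^f$ such walks, since the adjacency matrix of $\Gamma$ has norm at most $\sqrt{2h}$.

Down steps are forced. Each up step $uv$, together with its matching down step, contributes $(c_uc_v)^{-1}$ to $\chi_w$. With this weight included, the choices for an up step total at most $d$ over fresh nodes and at most $t$ over nodes already visited. So the walks with no closing step contribute at most
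$$
(d+t)^t\Big[\mathrm{Cat}_t\mathbf 1\{i=j\}+4^t\sum_{f\ge1}(2h/d)^f\Big].
$$
Divide both contributions by $\mathrm{Cat}_td^t$, and use $4^t\le Kt^{3/2}\mathrm{Cat}_t$ and $2h/d\le1/2$. ∎

We take the constant in (3) to be at least $K_1$, and set
$$
d_*=\min(d,n^{1/k}),\qquad\eta=d_*^{-1/20},\qquad M=\Big\lceil\frac{150\log n}{\log d_*}\Big\rceil.
$$
Then $t\le\log n\le d_*^{1/4}$ and $M=o(\log n)$. Also put
$$
\ell=\rho\sum_uc_u\ge d,\qquad y_v=\frac{\sum_u\mathbf A_{uv}}{c_v\ell},\qquad y_w=\prod_{s=0}^{2t}y_{w_s}.
$$

**Lemma 6.** *Let $\mathcal G$ be the event that $|y_w-1|\le\eta$ for all walks $w$ and $|N_{ij}-\mathbf 1\{i=j\}|\le\eta$ for all $i,j$. Then $P(\mathcal G^c)\le1/n$.*

*Proof.* Given $z_v$, the entries $\mathbf A_{uv}$, $u\ne v$, are independent with means $\rho c_uc_v$. By Bernstein's inequality, both $y_v$ and $d^{-1}\sum_u\mathbf A_{uv}/(c_uc_v)$ lie within $d_*^{-5/16}$ of one, except with probability $4\exp(-d_*^{3/8}/K)$. This is smaller than any power of $n$.

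Suppose these bounds hold at every node. Then $|y_w-1|\le Kt\,d_*^{-5/16}\le\eta$. Counting only the up-and-down walks in which every up step reaches an unvisited node gives
$$
N_{ii}\ge\big(1-d_*^{-5/16}-(t+1)/d\big)^t\ge1-\eta.
$$

For the upper bounds, apply Lemma 4 with $T=\emptyset$ and Lemma 5, taking $r=\Lambda$ and $m=\lceil d_*^{5/16}\rceil$. By (3), $K_1^td^t/n\le1/d_*$. Hence
$$
(EN_{ij}^m)^{1/m}\le\mathbf 1\{i=j\}+Kd_*^{-1/16}.
$$
Markov's inequality gives $P(N_{ij}>\mathbf 1\{i=j\}+\eta)\le e^{-m\eta/2}$. Since $m\eta\ge(\log n)^{21/20}$, a union bound finishes the proof. ∎

**Polynomial approximation.** The entry $\mathbf Q_{ij}$ in (1) equals
$$
\sum_{w:\,i\to j}\mathbf A^w\prod_{s=0}^{2t}d_{w_s}^{-1}=\frac{\ell^{-2t-1}}{\sqrt{c_ic_j}}\sum_{w:\,i\to j}\frac{\chi_w\mathbf A^w}{y_w}.
$$
So a positive multiple $\mathbf B$ of $\mathbf C$ satisfies $\mathbf B_{ij}^2=\sum_w\tau_w\mathbf A^w/y_w$ for $i\ne j$. This sum runs over the walks $i\to i$, $j\to j$ and $i\to j$. The coefficient $\tau_w$ is $\chi_w/(\mathrm{Cat}_td^t)$ multiplied by $1/c_i$, $1/c_j$ and $-2/\sqrt{c_ic_j}$, respectively. For $i\ne j$, put
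$$
b_{ij}=\sqrt{1/c_i+1/c_j},\qquad\mathbf R_{ij}=\mathbf B_{ij}-b_{ij}.
$$
From now on let
$$
r=\frac n{4MK_1^td^t}.
$$
This value is admissible, because $r\to\infty$ by (3) and $r\rho\le1/K_1$.

**Lemma 7.** *There are polynomials $\hat{\mathbf R}_{ij}$, rooted at $\{i,j\}$, with majorants $\hat{\mathbf R}^+_{ij}$, such that:*

*(a) on $\mathcal G$, $|\mathbf R_{ij}|\le K\sqrt\eta$ and $|\mathbf R_{ij}-\hat{\mathbf R}_{ij}|\le n^{-3}$;*

*(b) any product of at most four majorants $\hat{\mathbf R}^+_{ij}$ with indices in $S$ has $E_r$-expectation at most $K^M$.*

*Proof.* Fix $i\ne j$ and write $b=b_{ij}$, so that $2/\Lambda\le b^2\le2$. Define the rooted polynomials
$$
Y_0=\sum_w\tau_w\mathbf A^w-b^2,\qquad Y_l=\sum_w\tau_w\mathbf A^w(1-y_w)^l\quad(l\ge1).
$$
Note that $\sum_w|\tau_w|\mathbf A^w\le N_{ii}+N_{jj}+2N_{ij}$.

On $\mathcal G$ we have $\mathbf B_{ij}^2=b^2+\sum_{l\ge0}Y_l$, with $|Y_0|\le4\eta$ and $|Y_l|\le3\eta^l$ for $l\ge1$. Hence $|Y_l|\le(K\sqrt\eta)^{l+1}$ for all $l\ge0$. The binomial series gives
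$$
\mathbf R_{ij}=\sum_{m\ge1}\binom{1/2}m b^{1-2m}\sum_{l_1,\dots,l_m\ge0}Y_{l_1}\cdots Y_{l_m}.
$$
Call $m+l_1+\dots+l_m$ the weight of a term, and let $\hat{\mathbf R}_{ij}$ be the sum of the terms of weight at most $M$. There are $2^{s-1}$ terms of weight $s$, each with coefficient at most $\Lambda^s$ in modulus. On $\mathcal G$ their absolute values total at most $(K\sqrt\eta)^s$. Since $K\sqrt\eta\le d_*^{-1/50}/2$, the terms of weight above $M$ total at most $d_*^{-M/50}\le n^{-3}$. This proves (a).

To form $\hat{\mathbf R}_{ij}^+$, take absolute values of the coefficients and replace each $Y_l$ by $2+\sum_w|\tau_w|\mathbf A^w(1+y_w)^l$. A product of at most four majorants is then a combination, with total coefficient at most $K^M$, of expressions
$$
\sum_{w^1,\dots,w^m}\ \prod_{a=1}^m|\tau_{w^a}|\,\mathbf A^{w^a}(1+y_{w^a})^{l_a},\qquad m+\sum_al_a\le4M.\tag{11}
$$

Fix the walks and expand the powers of $1+y_{w^a}$. This produces at most $2^{4M}$ terms. Put $h=12tM+4$. Each term contains at most $h$ factors $y_v$, all at nodes of the walks, and each of its monomials involves at most $h$ nodes, roots included.

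If $\Gamma$ is rooted, involves at most $h$ nodes and contains $v$, then (10) gives
$$
E_r[\mathbf A^\Gamma y_v]\le(1+h/d)\,E_r\mathbf A^\Gamma.
$$
Indeed, the fresh neighbors of $v$ contribute at most one in total, and every other node contributes at most $1/d$. Thus all the factors $y_v$ together cost at most $(1+h/d)^h\le2$, because $h^2=o(\log^4n)=o(d)$.

Summing over the walks leaves a product of at most $4M$ factors, each bounded by a sum of the form $N_{ii}+N_{jj}+2N_{ij}$. By Lemma 5 and the choice of $r$, each $N_{ij}$ has $L^{4M}$ norm at most $3$ under $E_r$. Hölder's inequality bounds the expectation of (11) by $2\cdot24^{4M}$, which proves (b). ∎

*Proof of Theorem 2.* Let $\theta_n=K^M(\Lambda/r)^k$, with $K$ as in Lemma 7(b). We first show that $n\theta_n\to0$. There are constants $K_2,K_3\ge 1$, not depending on the constant in (3), such that
$$
n\theta_n\le K_2^M\Big(\frac{K_1^td^t}{n^{1-1/k}}\Big)^k,\qquad M\le K_3\frac{\log n}{\log d}.
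$$
If $d^t<n^{1/4}$, the first bound is at most $n^{-k/4+o(1)}$, because $k\ge2$ and $t,M=o(\log n)$. If $d^t\ge n^{1/4}$, then $M\le4K_3t$, and the bound tends to zero when (3) holds with the constant $K_1K_2^{4K_3}$. We fix that constant.

By Lemmas 4, 6 and 7 and Cauchy–Schwarz,
$$
E\hat{\mathbf R}_{ij}^2\le o(1)+\big(K^MP(\mathcal G^c)\big)^{1/2}=o(1).
$$
Set $\mathbf R_{ii}=\hat{\mathbf R}_{ii}=0$. Let $|g|\le1$ with $Eg(x)=0$, and let $\mathbf g=(g(x_i))_i$ have sample mean $\bar g$.

Expand $(\mathbf g^\top\hat{\mathbf R}\mathbf g)^2$ as a sum over two pairs of indices. If the pairs coincide, use the last display. If they share one index, Lemma 4 applies with $|T|=2$. If they are disjoint, it applies with $|T|=4$. With Lemma 7(b), this gives
$$
E(\mathbf g^\top\hat{\mathbf R}\mathbf g)^2\le o(n^2)+4n^3\theta_n+n^4\theta_n^2=o(n^2).
$$
In the same way, according to whether the two indices carrying $g$ coincide,
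$$
E(\mathbf 1^\top\hat{\mathbf R}\mathbf g)^2\le o(n^3)+n^4\theta_n=o(n^3).
$$
Moreover $E\bar g^2\le1/n$, and $|\mathbf 1^\top\hat{\mathbf R}\mathbf 1|=o(n^2)$ on $\mathcal G$. Combining these bounds with Lemma 7(a), we obtain, uniformly in $g$,
$$
E\Big[\mathbf 1_{\mathcal G}\,\big|(\mathbf g-\bar g\mathbf 1)^\top\mathbf R(\mathbf g-\bar g\mathbf 1)\big|\Big]=o(n).\tag{12}
$$

By (4), $-\operatorname{tr}(\mathbf R\tilde{\mathbf D})$ is the $\nu$-integral of the sum of two such quadratic forms, with $g$ the centered versions of $\cos\langle\omega,\cdot\rangle$ and $\sin\langle\omega,\cdot\rangle$. Since $x$ is bounded, these functions are at most $K\min(1,\|\omega\|)$ in modulus on its support. Also $\int\min(1,\|\omega\|^2)\,\nu(d\omega)<\infty$. Hence (12) implies $n^{-1}\operatorname{tr}(\mathbf R\tilde{\mathbf D})\to0$ in probability.

Finally, (5) gives
$$
\sqrt{1/c+1/c'}=c^{-1/2}+c'^{-1/2}-\langle\phi(c),\phi(c')\rangle,\qquad\phi(c)=(s\mapsto1-e^{-s/c})\in L^2(\mu).
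$$
The element $\phi(c)$ is bounded, and it is nonconstant because $c$ is. Together with Lemma 7(a), this verifies the hypotheses of Lemma 3. ∎

### A.4 Proof of Theorem 3

Let $\xi=(s,z)$ be uniform on $\{-1,1\}^2$, let $x=z$, and put
$$
W=\tfrac12\mathbf 1\{s\ne s'\}(1+\theta zz'),\qquad\theta=e^{-3/a}/3.
$$
Then $\bar W=1/4$ and $\mathcal Pz=\theta z$, so $x$ has order one.

Whp all degrees are at least $d/5$. The matrix $\bar{\mathbf A}$ is within $\theta d/2$ in norm of a matrix of rank two. By Lemma 1(a) and Weyl's inequality, $|\lambda_3|\le3\theta<1$ whp. The graph is bipartite, so the two leading eigenvalues are $1$ and $-1$, with eigenvectors $\mathbf 1$ and $(s_i)_i$.

Since $\sum_j\psi_j(i)^2=1/\pi_i\le Kn$, the remaining coordinates of $\mathbf u_i$ have squared norm at most $Kn(3\theta)^{2t}\le Kn^{-5}$. Thus $\mathbf C_{ij}=1-s_is_j+O(n^{-5/2})$ uniformly in $i,j$. Lemma 3 applies with $c_i=s_i$. ∎

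### A.5 Proofs of the Corollaries

*Proof of Corollary 1.* Under statement 3, we have $K^t=n^{o(1)}$ and $q/d^t\le n^{o(1)}$, so (2) gives statement 1. Statement 1 contains statement 2.

Suppose statement 3 fails. Then, along a subsequence, either $t\ge a\log n$ for some $a>0$, or $d^t\le n^{1-\varepsilon}$ for some $\varepsilon\in(0,1)$. In the first case Theorem 3 applies along that subsequence. In the second case, take the model of Section 4.3 with $k>1/\varepsilon$. Then $(Kd)^t\le n^{1-\varepsilon+o(1)}=o(n^{1-1/k})$, and Theorem 2 applies. In either case statement 2 fails. ∎

*Proof of Corollary 2.* (1) Whp $d/K\le\bar d\le Kd$. Hence $\hat t=o(\log n)$ and $d^{\hat t}\ge nK^{-\hat t}=n^{1-o(1)}$. Now use (2).

(2) Put
$$
J_1=n^{-2}\sum_{i,j}\mathbf C_{ij}\mathbf D_{ij},\qquad J_2=n^{-4}\sum_{i,j}\mathbf C_{ij}\sum_{i,j}\mathbf D_{ij},\qquad J_3=n^{-3}\sum_{i,j,l}\mathbf C_{ij}\mathbf D_{il}.
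$$
Then $\texttt{dCov}=J_1+J_2-2J_3$, while the unbiased statistic equals (Huo and Székely, 2016)
$$
\texttt{mCov}=\frac{nJ_1}{n-3}+\frac{n^3J_2}{(n-1)(n-2)(n-3)}-\frac{2n^2J_3}{(n-2)(n-3)}.
$$
Therefore
$$
n(\texttt{mCov}-\texttt{dCov})=3J_1+6J_2-10J_3+O\big(n^{-1}\max_lJ_l\big).
$$

In Theorem 1, condition (C2) gives $J_l\le n^{-2}\|\mathbf C\|_F\|\mathbf D\|_F\le K\Theta^{1/2}$ whp, for every permutation of the attributes. So any $\sigma$ whose `mCov` is at least the observed value satisfies
$$
\texttt{dCov}(\mathbf C,\mathbf D_\sigma)+K\Theta^{1/2}/n\ge\texttt{dCov}(\mathbf C,\mathbf D).
$$
Markov's inequality with (8) and (9) again yields (2).

In Lemma 3, each $J_l$, computed from $\mathbf B$ and $\mathbf D_\sigma$, tends in probability to $Eb(c,c')\,E\|x-x'\|$, both for the identity and for uniform $\sigma$. Passing to `mCov` therefore shifts $n$ times each statistic by the same constant plus $o_P(1)$, and the conclusion of the lemma is unchanged. Theorems 2 and 3, Corollary 1 and part (1) follow as before. ∎
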